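# Cumulative Incidence Estimation in Biobank Studies with Several Unknown Recruitment Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Prevalent cases allow a biobank to estimate disease incidence at ages below its youngest recruitment age. Existing estimators that use them assume that illness affects entry only through death. We ask how many unknown selection mechanisms can operate before this information is lost. Participants enter through $K$ unrecorded channels, each with its own unknown age profile and its own unknown response to time since diagnosis. Under positivity conditions, and provided that participation does not anticipate events beyond a horizon shorter than follow-up, the cumulative incidence function (CIF) is identified for every finite $K$. Estimation, however, breaks down when $K$ is of order $\sqrt{\log n}$. We prove this for Lipschitz incidence and survival functions, a guaranteed minimum follow-up, and participation that is bounded below and does not anticipate the future. With bounded invitation rates, the minimax error is $n^{-\Theta(1/K)}$ for $2\le K\le c\sqrt{\log n}$, and it is bounded away from zero for $K\ge C\sqrt{\log n}$. If only the combined participation rate is bounded, the minimax error has exact order $\min(1,K^2/\log n)^2$ for all $K\ge2$.

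**Keywords:** Illness-death model, left truncation, prevalent cases, selection bias, minimax rate

## 1 Introduction

### 1.1 Setup and Related Works

We study disease incidence in the illness-death model when the data come from a biobank. Write $T_1$ for age at diagnosis, with $T_1=\infty$ for a person who is never diagnosed, and $T_2$ for age at death. Recruitment takes place at an age $R\in[R_L,R_U]$. The target is the CIF

$$G_1(t)=\Pr(T_1\le t\mid T_2>R_L).\tag{1}$$

The estimator of Aalen and Johansen (1978), adjusted for delayed entry, uses only diagnoses made after recruitment, so it says nothing about onset before $R_L$. That part of (1) must be learned from prevalent cases, who were diagnosed before they joined (Keiding, 1991). Gorfine, Zucker and Shoham (2025) estimate (1) from the cases whose deaths are observed. Zucker and Gorfine (2026, hereafter ZG) use all cases and report root-$n$ asymptotic normality. Both papers assume that a living patient is as likely to join as a healthy person of the same age.

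This assumption is doubtful in volunteer cohorts (Fry et al., 2017; Barry et al., 2026). There may also be several departures from it at once. A mailed invitation may deter the recently diagnosed, a clinic may attract them, and a patient association may reach long-term survivors. Each route has its own age distribution, and the analyst may not know who came by which route. We therefore ask: *how many unknown, unrecorded recruitment channels can a biobank contain before its prevalent cases stop revealing the CIF?*

Corrections for volunteering usually rely on an external reference sample (van Alten et al., 2024). Benonisdottir and Kong (2023) work within the biobank, using genetic sharing between relatives. The closest classical theory concerns several biased samples from one population. There the sample labels are observed, and the selection functions are known (Vardi, 1985) or parametric (Gilbert, Lele and Vardi, 1999). Our model has the algebraic form of interactive fixed effects (Bai, 2009), and the identification problem resembles that of a cohort term in a Lee–Carter model (Beutner, Reese and Urbain, 2017). We know of no earlier results on the CIF under several unlabelled, nonparametric selection mechanisms.

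### 1.2 Contributions

The paper has three main results.

1. Under positivity and a finite anticipation horizon, the CIF is identified for every finite number $K$ of channels. The number need not be known, and the channels need not be smooth.
2. For bounded, non-anticipating selection and a Lipschitz life-course law, we find the order of the minimax exponent. It is $1/K$ for $2\le K\le c\sqrt{\log n}$. Uniformly consistent estimation is impossible for $K\ge C\sqrt{\log n}$.
3. In the same setting, but with bounds only on the sum of the channels, we find the minimax risk up to a constant factor, simultaneously in $n$ and $K\ge 2$.

The upper bounds are attained without knowledge of $K$. They combine diagonal dominance with a weighted maximum principle in the spirit of Hadamard and Carleman. The lower bounds at the threshold use the classical product formula for theta functions (Whittaker and Watson, 1927, Chapter 21).

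## 2 CIF Identification and Estimation

### 2.1 Preliminaries

Measure age from the earliest possible onset age, and let $0<R_L<R_U$. Let $P$ be the law of $(T_1,T_2)$ given $T_2>R_L$. For $u\ge R_L$ and $0\le s\le u$, define

$$S_0(u)=P(T_1\wedge T_2>u),\qquad q(s,u)\,ds=P(T_1\in ds,\ T_2>u).$$

Then

$$G_1(t)=\int_0^t q(s,s\vee R_L)\,ds,\qquad S_0(R_L)+G_1(R_L)=1.\tag{2}$$

As in ZG, a participant is censored at age $R+W$. We observe $R$ and the full history up to $T_2\wedge(R+W)$ for $n$ independent participants.

For a person of age $r$, write $d=r-T_1$ for the time since diagnosis and $e=T_2-r$ for the remaining lifetime. Fix $w>\Delta\ge0$. We make four assumptions.

**A1 (channels).** Among participants, $(R,T_1,T_2)$ has law

$$\pi(r,r-t_1,t_2-r)\,I(R_L\le r\le R_U,\ t_2>r)\,dr\,P(dt_1,dt_2),\qquad \pi(r,d,e)=\sum_{k=1}^K f_k(r)\rho_k(d,e).\tag{3}$$

The functions $f_k$ and $\rho_k$ are bounded, nonnegative and measurable, and $\pi>0$ at every attainable argument.

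**A2 (horizon).** For $e>\Delta$, each $\rho_k(d,e)$ depends only on $d\vee(-\Delta)$. For such $e$ we write $\pi(r,d)$, and we put $\pi_0(r)=\pi(r,-\Delta)$.

**A3 (follow-up).** Among participants, $W$ is independent of $(R,T_1,T_2)$, and $\Pr(W>w)>0$.

**A4 (densities).** Under $P$, the pair $(T_1,T_2)$ has a subdensity $p(s,v)$ on $\{0<s<v,\ v>R_L\}$, and $T_2$ has a subdensity $p_0(v)$, $v>R_L$, on $\{T_1=\infty\}$. These carry all the mass and are positive for $v<R_U+w$.

One can read $f_k$ as the invitation rate of channel $k$ and $\rho_k$ as its acceptance probability. Assumption A2 lets acceptance depend on a diagnosis or death up to $\Delta$ years ahead. The sampling model of ZG is the case $K=1$, $\rho_1\equiv1$. Our subject is $K\ge2$, where the effects of age and disease history no longer factor.

### 2.2 Identification

Some restriction on $\pi$ is needed. Let $g$ be bounded away from zero and infinity, with $g=1$ on $[R_L,\infty]$. Multiplying $P$ by $g(t_1)$ and dividing $\pi$ by $g(r-d)$ leaves the participant law unchanged after normalization, and it preserves A2. Thus, if $\pi$ is unrestricted, $G_1(R_L)$ can take any value in $(0,1)$. Finite sums of products can approximate any continuous participation function, yet they exclude this ambiguity.

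**Theorem 1.** *If two models satisfy A1–A4, with any finite numbers of channels, and give the same law of the observed data, then they have the same $G_1(t)$ for all $t<R_U+w$.*

All proofs are in the Supplementary Material.

### 2.3 The Proposed Estimator

For estimation we take $\Delta=0$. Fix $\tau\in(R_U,R_U+w)$ and a constant $M\ge1$, and consider the following conditions.

**B1.** $W>w$ almost surely.

**B2.** For $R_L\le u\le\tau$ and $0\le s\le u$, the functions $S_0(u)$ and $q(s,u)$ are $M$-Lipschitz and take values in $[1/M,M]$.

**B3.** $1/M\le\pi(r,d)\le M$ for $R_L\le r\le R_U$ and $d\le r$.

**B4.** $\rho_k\le1$ for every $k$, and $\sum_k f_k\le M$.

Condition B4 says that the density of invitations per recruited participant is bounded. Let $\mathcal M_K$ be the class of models with at most $K$ channels that satisfy A1–A4 with $\Delta=0$, together with B1–B4. Let $\mathcal M_K^+$ be the larger class in which B4 is dropped. For either class, put

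$$\mathcal R_n(\mathcal M)=\inf_{\widetilde G}\ \sup_{\mathcal M}\ E\sup_{t\le\tau}|\widetilde G(t)-G_1(t)|.$$

We use the minimum distance method (Wolfowitz, 1957). Let $h=n^{-1/12}$. Call $(r,s,u)$ *admissible* if

$$R_L\le r\le R_U-h,\qquad r+h\le u\le (r+w)\wedge\tau,\qquad 0\le s\le u-2h.$$

For admissible arguments, B1 makes the following events observable:

$$\begin{aligned}
A_0(r,u)&=\{r\le R\le r+h,\ T_1\wedge T_2>u\},\\
A_1(r,s,u)&=\{r\le R\le r+h,\ r-s-h\le R-T_1\le r-s,\ T_2>u\}.
\end{aligned}$$

A model *fits* if its probabilities for all these events, at rational arguments, are within $2n^{-1/4}$ of the sample proportions.

In each $\mathcal M_K$, fix a sequence of models whose laws (3) are dense in total variation. This is possible because $L^1$ is separable. Take the smallest $K$ whose sequence contains a fitting model, and let $\widehat G_1$ be the CIF of the first such model. Put $\widehat G_1=0$ if no model fits. Define $\widehat G_1^+$ in the same way from the classes $\mathcal M_K^+$.

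In the next two theorems, $M$ exceeds a constant depending on $(R_L,R_U,\tau)$, and $n\ge n_0$. The positive constants $c$, $C$ and $n_0$ depend only on $(R_L,R_U,w,\tau,M)$.

**Theorem 2.** *Let $\alpha_K=(R_U-R_L)/[2\{R_U+(K-2)R_L\}]$.*

*(a) If $2\le K\le c\sqrt{\log n}$, then*

$$c\,(\log n)^{-2}\,n^{-\alpha_K}\ \le\ \mathcal R_n(\mathcal M_K)\ \le\ n^{-c/K},$$

*and $\widehat G_1$ satisfies the upper bound. In particular, $-\log\mathcal R_n(\mathcal M_K)\asymp(\log n)/K$ in this range.*

*(b) If $K\ge C\sqrt{\log n}$, then $\mathcal R_n(\mathcal M_K)\ge c$.*

Since $\alpha_K<1/2$, two channels already rule out root-$n$ estimation. Part (a) alone would suggest that estimation remains possible until $K$ is of order $\log n$. Part (b) shows that it fails much earlier. Within a constant factor in $K$, the risk rises from $\exp\{-\Theta(\sqrt{\log n})\}$ to a constant.

**Theorem 3.** *For every $K\ge2$,*

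$$c\min\Big(1,\frac{K^2}{\log n}\Big)^2\le\mathcal R_n(\mathcal M_K^+)\le C\min\Big(1,\frac{K^2}{\log n}\Big)^2,$$

*and $\widehat G_1^+$ satisfies the upper bound. Hence uniformly consistent estimation over $\mathcal M^+_{K_n}$ is possible if and only if $K_n=o(\sqrt{\log n})$.*

## 3 Illustration with the UK Biobank Design

Take $R_L=40$ and $R_U=69$, with onset possible from birth. Then $\alpha_2\approx0.21$ and $\alpha_4\approx0.10$.

For a finite-sample example, start with a ZG model in which $\pi$ is constant, and let $\phi(s)=e^{-s/5}$. Form a second model by multiplying $\pi$ by $1+\phi(r\wedge t_1)$ and dividing $P$ by $1+\phi(40\wedge t_1)$. This adds one channel, because $\phi(r\wedge t_1)=e^{-r/5}e^{(d\vee0)/5}$. The onset density at age 5, relative to that at age 40, falls by a factor of about 1.37.

The likelihood ratio for one participant ranges over an interval of length at most $e^{-8}$, so the $\chi^2$ divergence is at most $e^{-16}/4$. With $n=250{,}000$, the total variation distance between the two data sets is at most

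$$\tfrac12\{(1+e^{-16}/4)^n-1\}^{1/2}<0.05.$$

No test at level 5% has power above 10% for distinguishing them.

## 4 Concluding Remarks

Under A1–A4, incident cases calibrate the channels at short disease durations. Finiteness of $K$ then carries this calibration back to the earliest onset ages. Theorems 2 and 3 measure how much sampling error grows along the way.

Several questions remain. We have not determined the constant in the exponent of Theorem 2(a), or the exact location of the transition. The rates are proved only for $\Delta=0$, and for an onset density that is bounded below, as it is in ZG. Finally, the estimators show that the rates are attainable, but we have no efficient algorithm for computing them.

---

# Supplementary Material

A *product* means a function of the form $\alpha(x)\beta(y)$. Primes on model quantities refer to a second model. The constants $c$ and $C$ may change from line to line, and they never depend on $K$ or $n$.

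## S1 Proof of Theorem 1

### Supporting Proposition

When $\varpi\equiv1$, the hypothesis below is Levi-Civita's functional equation, whose regular solutions are exponential polynomials. We need a version with an arbitrary multiplier.

**Proposition 1.** *Let $\Omega\subset\mathbb R^2$ be open and convex, and let $J=\{x-y:(x,y)\in\Omega\}$. Let $\phi$ be measurable on $J$, and let $\varpi$ be nowhere zero on $\Omega$. Suppose that $\phi(x-y)\varpi(x,y)$ equals a finite sum of products a.e. on $\Omega$. If $\phi=0$ a.e. on $J\cap(z,\infty)$ for some $z\in J$, then $\phi=0$ a.e. on $J$.*

*Proof.* Suppose not, and let $z_*\in J$ be the essential supremum of the set $\{\phi\ne0\}$. Let $N$ exceed the number of products. Choose $(x_*,y_*)\in\Omega$ with $x_*-y_*=z_*$, and $\epsilon>0$ with $(x_*,y_*)+[0,5N\epsilon]^2\subset\Omega$. The set $Z=\{\phi\neq0\}\cap(z_*-\epsilon,z_*)$ has positive measure.

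Consider the points $(x_1,y_1,\dots,x_N,y_N)$ with

$$x_i-x_*\in(3i\epsilon,3i\epsilon+\epsilon),\qquad x_i-y_i\in Z.$$

They form a set of positive measure in $\mathbb R^{2N}$. Each satisfies $y_i-y_*\in(3i\epsilon,3i\epsilon+2\epsilon)$, so $x_i-y_j>z_*$ whenever $i>j$.

For almost every such point, the matrix $\{\phi(x_i-y_j)\varpi(x_i,y_j)\}$ is therefore triangular with nonzero diagonal. For almost every such point, it also has rank less than $N$. This is a contradiction. ∎

### Main Proof of Theorem 1

Put $\bar\tau=R_U+w$.

*Step 1: removing the censoring.* The variable $T_2-R$ is continuous, is independent of $W$, and exceeds each $e<w$ with positive probability. The observed censoring hazard therefore determines the law of $W$ on $[0,w)$. After dividing by the survival function of $W$, we see that the two models agree on

$$\pi_0(r)S_0(u),\qquad \pi(r,r-s)q(s,u)\qquad(r+\Delta<u<r+w,\ s<u),\tag{S.1}$$

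and on

$$\pi(r,r-s,v-r)p(s,v),\qquad\pi(r,-\infty,v-r)p_0(v)\qquad(r<v<r+w).\tag{S.2}$$

The agreement holds almost everywhere. By continuity in $u$, the exceptional set in (S.1) can be chosen independently of $u$.

*Step 2: survivors of the horizon.* By (S.1), $S_0'/S_0$ is constant on $(r+\Delta,r+w)$ for almost every $r$. These intervals cover $(R_L+\Delta,\bar\tau)$. Hence $S_0'=\kappa S_0$ there for a constant $\kappa>0$, and $\kappa\pi_0'=\pi_0$ a.e.

In the same way, for almost every $s\in(0,\bar\tau)$, the ratio $q'(s,u)/q(s,u)$ has a constant value $g(s)>0$ for $s\vee(R_L+\Delta)<u<\bar\tau$. Thus $g(r-d)\pi'(r,d)=\pi(r,d)$, and so

$$\{\kappa/g(r-d)-1\}\,\pi(r,d)=\kappa\pi'(r,d)-\pi(r,d)\tag{S.3}$$

a.e. on $\{R_L<r<R_U,\ -w<d<r\}$.

The right side of (S.3) vanishes for $d<-\Delta$, so $g=\kappa$ a.e. on $(R_L+\Delta,\bar\tau)$. The right side is also a finite sum of products. Proposition 1 now gives $g=\kappa$ a.e. on $(0,\bar\tau)$.

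We have $p=-\partial_u q$ and $p_0(v)=-dS_0(v)/dv-q(v,v)$. Hence $p'=\kappa p$ and $p_0'=\kappa p_0$ a.e. for $R_L+\Delta<v<\bar\tau$.

*Step 3: earlier deaths.* Fix the time $z=v-s\in(0,\bar\tau)$ from diagnosis to death, and put

$$\phi_z(v)=\kappa\, p(v-z,v)/p'(v-z,v)-1.$$

For almost every $z$, (S.2) gives

$$\phi_z(r+e)\,\pi(r,z-e,e)=\kappa\pi'(r,z-e,e)-\pi(r,z-e,e)$$

a.e. on $\{R_L<r<R_U,\ 0<e<w,\ r+e>z\}$. The right side is a finite sum of products in $(r,e)$, and $\phi_z$ vanishes a.e. above $z\vee(R_L+\Delta)$. Proposition 1, with $(x,y)=(r,-e)$, shows that $\phi_z=0$ a.e. on $(z\vee R_L,\bar\tau)$.

The same argument applies to $p_0$, with $d=-\infty$. So $p'=\kappa p$ and $p_0'=\kappa p_0$ a.e. for $R_L<v<\bar\tau$.

*Step 4: normalization.* For $R_L+\Delta<u<\bar\tau$,

$$1=P(T_2\le u)+S_0(u)+\int_0^u q(s,u)\,ds.$$

Each term is multiplied by $\kappa$ in the second model, so $\kappa=1$. Finally, for $t\le u$,

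$$G_1(t)=P(T_1\le t,\ T_2\le u)+\int_0^tq(s,u)\,ds,$$

and both terms are common to the two models. ∎

## S2 Proof of the Upper Bounds in Theorems 2 and 3

### Preliminaries

Put $R_M=(R_L+R_U)/2$, $L=R_M-R_L$ and $\mathcal D=[R_L,R_M]\times[0,R_M]$. We use two standard facts.

* A singular square matrix has a row in which the modulus of the diagonal entry is at most the sum of the moduli of the other entries (the Levy–Desplanques theorem).
* For a countable class of events with VC dimension $V\ge1$, the expected largest difference between sample proportions and probabilities is at most $C\sqrt{V/n}$ (Vershynin, 2018, Theorem 8.3.23).

### Supporting Propositions

**Proposition 2.** *Let $0<\eta<1$. Let $\phi$ be continuous on $[0,R_M]$, with $|\phi|\le\eta$ on $[R_L,R_M]$. Let $E$ be a sum of fewer than $N$ products on $\mathcal D$. Suppose that*

$$|E(r,d)-\phi(r-d)\varpi(r,d)|\le\eta\qquad\text{for }(r,d)\in\mathcal D,\ d\le r,$$

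*where $1/M\le\varpi\le M$.*

*(a) With $\mu=\eta\vee\sup|\phi|$, we have $|\phi(s)|\le\mu\, e^{CN^2}(\eta/\mu)^{s/(2R_M)}$ on $[0,R_M]$.*

*(b) If also $|E|\le M^3$ on $\mathcal D$ and $N^2\le c\log(1/\eta)$, then $\sup|\phi|\le C\eta^{c/N}$.*

*Proof.* Let $F=|\phi|\vee\eta$ on $[0,R_M]$. In case (b), also let $F=M^3$ on $[-L,0)$. Then $|E(r,d)|\le2MF(r-d)$ wherever $F(r-d)$ is defined.

Take $s\in[0,R_L]$, $0<\epsilon\le L/N$ and $\nu\in\mathbb R$. In case (a), require also that $N\epsilon\le s$. For $1\le i,j\le N$, put $r_i=R_L+i\epsilon$ and $d_j=R_L-s+j\epsilon$. Then $(r_i,d_j)\in\mathcal D$ and $r_i-d_j=s+(i-j)\epsilon$.

The matrix $\{E(r_i,d_j)e^{\nu(i-j)\epsilon}\}$ is singular. Its diagonal entries have modulus at least $|\phi(s)|/M-\eta$. The first fact above gives

$$|\phi(s)|\le M\eta+2M^2\sum_{0<|j|<N}F(s+j\epsilon)e^{\nu j\epsilon}.\tag{S.4}$$

Fix $B\ge1$ with $4M^2\sum_{j\ge1}e^{-Bj^2}\le1/2$. By (S.4),

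$$F(s+j\epsilon)e^{\nu j\epsilon}\le F(s)e^{-Bj^2}\ \text{ for all }|j|<N\quad\Longrightarrow\quad F(s)\le2M\eta.\tag{S.5}$$

(a) Put

$$\theta=\min(1/2,L/R_L),\qquad A=4BN^2/\theta^2,\qquad \Lambda=R_M^{-1}\log(\mu/\eta).$$

Fix $0<\delta\le R_M/2$, and let $s$ maximize $F(x)x^{-A}e^{\Lambda x}$ over $[\delta/2,R_M]$.

Suppose that $\delta\le s<R_L$. For $|y|\le\theta s$, the point $s+y$ lies in $[\delta/2,R_M]$. Since $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$, maximality gives

$$F(s+y)\le F(s)\exp\{(A/s-\Lambda)y-Ay^2/(4s^2)\}.$$

Apply (S.5) with $\epsilon=\theta s/N$ and $\nu=\Lambda-A/s$ to obtain $F(s)\le2M\eta$. This bound also holds if $s\ge R_L$. So if $s\ge\delta$, the maximum is at most

$$2M\eta(\delta/2)^{-A}e^{\Lambda R_M}=2M\mu(\delta/2)^{-A}.$$

If $s<\delta$, the maximum is at most $\mu(\delta/2)^{-A}e^{\Lambda\delta}$. In either case, evaluating at $x=2\delta$ gives $F(2\delta)\le2M4^A\mu e^{-\Lambda\delta}$. This proves (a).

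(b) Now put

$$A=BN^2/L^2,\qquad \Lambda=\log(1/\eta)/(2R_M),\qquad U(x)=\Lambda x+Ax^2.$$

For small $c$, the hypothesis on $N$ gives $AR_M\le\Lambda$. Thus $U\le0$ on $[-L,0]$, and $e^U\le1/\eta$ on $[0,R_M]$.

Let $s$ maximize $Fe^U$ over $[0,R_M]$, and suppose that the maximum exceeds $M^3$. Then $s$ also maximizes $Fe^U$ over $[-L,R_M]$. For $s+y$ in that interval,

$$F(s+y)\le F(s)\exp\{-(\Lambda+2As)y-Ay^2\}.$$

If $s<R_L$, apply (S.5) with $\epsilon=L/N$ and $\nu=\Lambda+2As$. If $s\geq R_L$, then $F(s)=\eta$. In both cases $F(s)\le2M\eta$, so the maximum is at most $2M$. We conclude that

$$F(x)\le Ce^{-\Lambda(x\vee0)}\qquad\text{on }[-L,R_M].$$

Apply (S.4) once more, at an arbitrary $s\in[0,R_L]$, with $\epsilon=L/N$ and $\nu=\Lambda/2$. The $j$th summand is at most $Ce^{-\Lambda|j|\epsilon/2}$, and $\Lambda\epsilon\ge BN\ge1$. Hence $|\phi(s)|\le M\eta+Ce^{-\Lambda L/(2N)}$, which proves (b). ∎

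**Proposition 3.** *Suppose that two models in $\mathcal M_K^+$ give probabilities within $3h^3$ of each other to all admissible events $A_0$ and $A_1$. For $n\ge n_0$, there is a $C$-Lipschitz function $\phi$ on $[0,\tau]$ such that $|\phi|\le Ch$ on $[R_L,\tau]$ and*

$$\sup_{t\le\tau}|G_1'(t)-G_1(t)|\le C\int_0^\tau|\phi|.\tag{S.6}$$

*This function satisfies the hypotheses of Proposition 2(a) with $N=2K+1$ and $\eta=Ch$. If both models lie in $\mathcal M_K$, then also $|E|\le M^3$ on $\mathcal D$.*

*Proof.* Write $x\approx y$ if $x/y=1+O(h)$ uniformly. Let $\bar\pi(r,d)$ be the average of $\pi$ over $[r,r+h]\times[d-h,d]$. This is still a sum of $K$ products, it lies in $[1/M,M]$ for $d\le r$, and it equals $\bar\pi(r,0)$ for $d\le0$.

On $A_1(r,s,u)$ we have $s\le T_1\le s+2h$. By B2,

$$\Pr A_0(r,u)=h\,\bar\pi(r,0)S_0(u),\qquad\Pr A_1(r,s,u)\approx h^2\,\bar\pi(r,r-s)q(s,u).$$

Put $a=S_0'/S_0$ and $g=q'/q$. These functions are $C$-Lipschitz and take values in $[M^{-2},M^2]$. For admissible arguments, the hypothesis gives

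$$a(u)\bar\pi'(r,0)\approx\bar\pi(r,0),\qquad g(s,u)\bar\pi'(r,r-s)\approx\bar\pi(r,r-s).\tag{S.7}$$

Let $R_L+h\le u_1<u_2\le\tau$ with $u_2-u_1\le w/2$. For small $h$, both ages are admissible with $r=(u_1\wedge R_U)-h$. Hence $a(u_1)\approx a(u_2)$, and $g(s,u_1)\approx g(s,u_2)$ for $s\le u_1-2h$.

A bounded number of such steps covers the age range. Lipschitz continuity covers the remaining margins, which have width $O(h)$. Throughout the domain in B2, therefore,

$$a(u)\approx\kappa:=a(R_L),\qquad g(s,u)\approx g(s):=g(s,s\vee R_L).$$

Define $\phi(s)=\kappa/g(s)-1$, which is $C$-Lipschitz. For $R_L\le s\le\tau-2h$, use (S.7) with $r=s\wedge(R_U-h)$ and $u=s+2h$. Here $r-s\le0$, so $g(s)\approx\kappa$. Thus $|\phi|\le Ch$ on $[R_L,\tau]$.

For $R_L\le r\le R_M$ and $0\le d\le r$, use (S.7) with $s=r-d$ and $u=r+2h$. This gives

$$E(r,d):=\kappa\bar\pi'(r,d)-\bar\pi(r,d)=\phi(r-d)\bar\pi(r,d)+O(h).$$

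The function $E$ is a sum of $2K$ products on $\mathcal D$. Under B4, both averages lie in $[0,M]$ on all of $\mathcal D$, so $|E|\le M^3$.

Finally, (2) gives

$$1-\kappa=\int_0^{R_L}\{g(s)-\kappa\}q(s,R_L)\,ds$$

and

$$G_1'(t)-G_1(t)=\int_0^t\{g(s)-\kappa\}q(s,s\vee R_L)\,ds+(\kappa-1)G_1(t).$$

Since $|g-\kappa|\le M^2|\phi|$, (S.6) follows. ∎

### Main Proof of the Upper Bounds

Each event $A_0$ or $A_1$ is an intersection of at most five half-spaces in the variables $(R,\,T_1\wedge(\tau+1),\,T_2)$. These events therefore have bounded VC dimension. By Markov's inequality, all the sample proportions are within $n^{-1/4}$ of their means, except on an event of probability at most $Cn^{-1/4}$. The loss is at most 1, so that event is negligible in both theorems.

Outside that event, the selected model has at most $K$ channels, and its probabilities are within $3n^{-1/4}=3h^3$ of the true ones. Continuity extends this from rational to all admissible arguments. Proposition 3 applies, with $\log(1/\eta)\asymp\log n$.

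*Theorem 2.* Proposition 2(b) and (S.6) bound the loss by $Cn^{-c/K}$. Since $K\le c\sqrt{\log n}$, the factor $C$ can be absorbed by reducing $c$.

*Theorem 3.* If $\mu\le\sqrt\eta$, the loss is $O(\sqrt\eta)$, which is negligible. Otherwise, Proposition 2(a) gives

$$|\phi(s)|\le\mu\exp(C_1K^2-\zeta s)\quad\text{on }[0,R_M],\qquad \zeta=\frac{\log(1/\eta)}{4R_M}.$$

Put $s_0=(C_1K^2+1)/\zeta$, so that $s_0\asymp K^2/\log n$. If $s_0>R_M$, the claimed bound is trivial.

If $s_0\le R_M$, then $|\phi(s)|\le\mu e^{-1-\zeta(s-s_0)}$ on $[s_0,R_M]$. The value $\mu$ is therefore attained by $|\phi|$ in $[0,s_0]$. Lipschitz continuity gives $\mu\le\mu/e+Cs_0$, so $\mu\le Cs_0$. Hence

$$\int_0^\tau|\phi|\le\mu(s_0+1/\zeta)+\tau\eta\le Cs_0^2,$$

and (S.6) completes the proof. ∎

## S3 Proof of the Lower Bounds in Theorems 2 and 3

### Preliminaries

We specify participation functions for $0\le d\le R_U$ and extend them to negative $d$ by their value at $0$. The constant $C_0\ge1$ below depends only on $R_L$ and $R_U$.

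### Supporting Propositions

**Proposition 4.** *Let $\phi:[0,R_U]\to[0,C_0]$ be $C_0$-Lipschitz, and suppose that*

$$\varepsilon:=\sup_{[R_L,R_U]}\phi\le C_0n^{-1/2}/\log n.$$

*Let $1/C_0\le H\le C_0$. Suppose that, on $\{R_L\le r\le R_U,\ 0\le d\le r\}$, both $H(r,d)$ and $H(r,d)\{1+\phi(r-d)\}$ are sums of at most $K$ products $f_k(r)\rho_k(d)$ of bounded nonnegative measurable functions. Then, for large $M$ and $n$,*

$$\mathcal R_n(\mathcal M_K^+)\ge c\int_0^{R_L}\phi-\varepsilon.$$

*The same bound holds for $\mathcal R_n(\mathcal M_K)$ if both sums satisfy $\rho_k\le C_0$ and $\sum_k f_k\le C_0$.*

*Proof.* Under $P$, let $T_2-R_L$ and a latent onset age be independent exponential variables with mean $\tau$. Let $T_1$ be the latent age if it precedes $T_2$, and $\infty$ otherwise. Fix a law of $W$ satisfying B1. Define

$$\pi\propto H,\qquad\pi'\propto H\{1+\phi(r-d)\},\qquad dP'\propto\frac{dP}{1+\phi(t_1\wedge R_L)}.$$

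All the normalizing constants are bounded above and below. The function $q'$ is a bounded Lipschitz multiple of $q$. The function $S_0'$ is comparable to $S_0$, and its increments are bounded by a constant times those of $S_0$. After rescaling the factors, both models therefore belong to the stated class for large $M$.

The ratio of the two laws (3) is proportional to

$$\frac{1+\phi(t_1\wedge r)}{1+\phi(t_1\wedge R_L)}.$$

This equals 1 if $t_1\le R_L$, and it is $1+O(\varepsilon)$ otherwise. The $\chi^2$ divergence is thus $O(\varepsilon^2)=o(1/n)$. For large $n$, the laws of the two samples are within $1/2$ in total variation.

Put $x=G_1(R_L)$, $y=1-x$ and

$$\delta=\int_0^{R_L}q(s,R_L)\frac{\phi(s)}{1+\phi(s)}\,ds\ \ge\ c\int_0^{R_L}\phi.$$

Then $G_1'(R_L)=(x-\delta)/(x-\delta+y_1)$, where $y(1-\varepsilon)\le y_1\le y$. It follows that $|G_1(R_L)-G_1'(R_L)|\ge y(\delta-\varepsilon)$.

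By Le Cam's two-point inequality, the sum of the two risks is at least this separation multiplied by one minus the total variation distance. The claim follows. ∎

For the next proposition, define

$$\vartheta(z)=\sum_{j\in\mathbb Z}e^{-(z-j)^2},\qquad \omega_j(z)=e^{-(z-j)^2}/\vartheta(z).$$

The function $\vartheta$ is continuous, positive and periodic, so it is bounded above and below.

**Proposition 5.** *Let $m\ge1$ be an integer and let $\lambda,\sigma>0$. Let $(b_j)_{j\in\mathbb Z}$ be nonnegative, with $b_{j+m}=\lambda b_j$. Put*

$$\Phi(z)=\sum_jb_j\omega_j(z),\qquad\phi(s)=\sigma\Phi(s/\sigma),\qquad H(r,d)=\vartheta\Big(\frac{r-d}\sigma\Big)\vartheta\Big(\frac{r+d}\sigma\Big).$$

*Then $H$ is a sum of 2 products of continuous nonnegative functions, and $H\{1+\phi(r-d)\}$ is a sum of $2m+2$ such products. If $\lambda=1$, the factors can be chosen so that $\sum_k f_k\le C$ and $\rho_k\le C(1+\sigma\max_j b_j)$, with $C$ an absolute constant.*

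*Proof.* For $i=k+j$ and $l=k-j$,

$$(x-y-j)^2+(x+y-k)^2=2(x-i/2)^2+2(y-l/2)^2.$$

Summing over $j$ and $k$ gives

$$\Phi(x-y)\vartheta(x-y)\vartheta(x+y)=\sum_{i\equiv l\ (\mathrm{mod}\ 2)}b_{(i-l)/2}\,e^{-2(x-i/2)^2}e^{-2(y-l/2)^2}.$$

Group the terms by the residue of $i$ modulo $2m$. Since $b_{j+mv}=\lambda^vb_j$, the right side equals

$$\sum_{i=0}^{2m-1}\Big\{\sum_{v\in\mathbb Z}\lambda^ve^{-2(x-i/2-mv)^2}\Big\}\Big\{\sum_{l\equiv i\ (\mathrm{mod}\ 2)}b_{(i-l)/2}\,e^{-2(y-l/2)^2}\Big\}.$$

All the series converge locally uniformly, because $b_j$ grows at most exponentially. Taking $x=r/\sigma$ and $y=d/\sigma$ represents $H\phi$ by $2m$ products. The case $b\equiv1$, $m=\lambda=1$ represents $H$ by 2 products.

If $\lambda=1$, the first factors sum to $\sum_{i\in\mathbb Z}e^{-2(x-i/2)^2}\le C$, and each second factor is at most $C\max_j b_j$. ∎

We also need a derivative formula. Let $J$ be an integer random variable with probabilities $\omega_j(z)$, so that $E(J-z)^2\le C$. For any sequence $(a_j)$ of at most exponential growth,

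$$\frac d{dz}\sum_ja_j\omega_j(z)=2\operatorname{Cov}(a_J,J).\tag{S.8}$$

If $(a_j)$ is 1-Lipschitz, this is at most $2\operatorname{Var}J\le C$ in modulus.

### Main Proof of the Lower Bounds

We apply Proposition 4 to four choices of $\phi$.

*Theorem 2(a).* Divide $[R_L,R_U]$ into $K-1$ disjoint intervals $I_k$, with endpoints $r_{k-1}<r_k$ and common length $\ell=(R_U-R_L)/(K-1)$. Put

$$\gamma=\frac{\log n}{2(R_L+\ell)},\qquad H=1,\qquad\phi(s)=\gamma^{-1}e^{-\gamma(s+\ell)}.$$

For $0\le d\le r$,

$$\phi(r-d)=\sum_{k=1}^{K-1}\big\{\gamma^{-1}e^{-\gamma(r-r_{k-1})}I(r\in I_k)\big\}\big\{e^{-\gamma(r_k-d)}I(d\le r_k)\big\}.$$

The first factors sum to at most $\gamma^{-1}$, and the second factors are at most 1. The function $\phi$ is 1-Lipschitz, with $\varepsilon=\gamma^{-1}n^{-1/2}$. Also

$$\int_0^{R_L}\phi\asymp\gamma^{-2}e^{-\gamma\ell}\asymp(\log n)^{-2}n^{-\alpha_K}.$$

Since $\alpha_K\le\alpha_2<1/2$, the term $\varepsilon$ is negligible, and the bound follows.

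*Theorem 2(b).* Use Proposition 5 with $\lambda=1$ and

$$m=\big\lceil4(R_U/R_L)\sqrt{\log n}\,\big\rceil,\qquad\sigma=2R_U/m,\qquad b_j=\min\{j,\ R_L/(2\sigma)-j\}\vee0\quad(0\le j<m).$$

The periodic sequence $(b_j)$ is 1-Lipschitz, and $\sigma\max_j b_j\le R_L$. By (S.8), $\phi$ is bounded and Lipschitz, uniformly in $n$.

For $s\in[R_L,R_U]$, every $j$ with $b_j>0$ satisfies $|s/\sigma-j|\ge R_L/(2\sigma)$. Hence

$$\varepsilon\le C\exp\{-R_L^2/(4\sigma^2)\}\le C/n.$$

Since $\omega_j\ge c$ on $[j,j+1]$,

$$\int_0^{R_L}\phi\ge c\,\sigma^2\sum_{0\le j<m}b_j\ge c.$$

Thus $\mathcal R_n(\mathcal M_K)\ge c$ whenever $K\ge2m+2$.

*Theorem 3 for $2\le K<10$.* Take $H=1$ and $\phi(s)=\gamma^{-1}e^{-\gamma s}$, with $\gamma=\log n/(2R_L)$. Then $1+\phi(r-d)$ is a sum of two products. We have $\varepsilon=\gamma^{-1}n^{-1/2}$ and $\int_0^{R_L}\phi\asymp(\log n)^{-2}$, as required.

*Theorem 3 for $K\ge10$.* Put

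$$m=\min\{\lfloor K/2\rfloor-1,\ \lfloor\sqrt{\log n}\rfloor\}.$$

Then $2m+2\le K$, and $m\ge4$ for large $n$. Use Proposition 5 with

$$\lambda=e^{-m^2/8},\qquad\sigma=\frac{mR_L}{16\log n},\qquad b_j=\min(j,\ m/2-j)\vee0\quad(0\le j<m).$$

Note that $m\sigma\le R_L/16$.

We first check that $\phi$ is uniformly bounded and Lipschitz on $[0,\infty)$. The sequence $b_jI(j\ge0)$ is 1-Lipschitz and at most $m/4$, so (S.8) handles its contribution.

If $j<0$ and $b_j>0$, then $j=j_0-vm$ with $v\ge1$ and $0<j_0<m/2$. Thus $|j|\ge vm/2$, and

$$b_j\le(m/4)e^{vm^2/8}\le|j|e^{j^2/2}.$$

For $z\ge0$, it follows that $b_j\omega_j(z)\le C(z-j)e^{-(z-j)^2/2}$. Also $|j-EJ|\le z-j+C$. The negative indices therefore contribute at most $C$ to $\Phi$ and, by (S.8), at most $C$ to its derivative. Hence $0\le\phi\le Cm\sigma\le C$ and $|d\phi/ds|\le C$.

Next we bound $\varepsilon$. For every integer $j$, we have $b_j\le m\exp(m^2/8-mj/8)$. Completing the square gives

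$$\Phi(z)\le Cm\exp(m^2/8+m^2/256-mz/8).$$

For $z\ge R_L/\sigma$, we have $mz/8\ge2\log n$, while $m^2\le\log n$. Therefore $\varepsilon\le C/n$.

Finally, $R_L/\sigma\ge m$, so

$$\int_0^{R_L}\phi\ \ge\ c\,\sigma^2\sum_{0\le j<m}b_j\ \ge\ c\,(m\sigma)^2\ \asymp\ \min\Big(1,\frac{K^2}{\log n}\Big)^2.$$

Proposition 4 now gives the lower bound. ∎
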